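# Traffic phases of the train dynamics in a metro network with asymmetrically operated junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the traffic phases of a closed metro network with any number of merges and divergences. Minimum travel and separation times are constant but may differ between segments. The junctions follow periodic passing orders that conserve the flow on each track. The asymptotic train frequency is obtained exactly from a Max-plus matrix whose size does not depend on the lengths of the tracks. It is also given by an explicit phase formula, up to a bounded shift in the numbers of trains and free segments on each track. If each junction serves two branches in balanced order, or serves its branches in turn, the shift lies between −7 and 3, whatever the network and the rational split ratios. The formula contains a junction capacity, which can be smaller than the capacity allowed by every segment. For the symmetric two-branch line we obtain an exact closed form, which corrects the formula of Schanzenbächer et al. (2017).

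## I. Introduction and literature review

The branches of a metro line rarely carry the same demand, and many lines divide more than once. An operator may send two trains out of three to one branch, and split that flow again further on. The question is which frequency a given fleet then achieves.

Farhi et al. [2] answered it for a line without junction, using Max-plus algebra. Schanzenbächer, Farhi, Christoforou, Leurent and Gabriel [1] considered a central part and two branches served alternately. Their main theorem gives the headway as a maximum of seven terms, which leads to eight traffic phases when zero flow is counted. The model was extended to demand-dependent dwell times in [3], and is developed in [4], [5]. These works keep two branches and the one-over-two rule.

Unequal shares have been studied in other models. Gaujal et al. [6] and Mairesse and Vuillon [7] showed that balanced orders are optimal for two processes sharing a resource and for heaps with two pieces. For weighted event graphs and cyclo-static dataflow graphs, periodic schedules give lower bounds on the throughput, which need not be attained [8], [9]. Unfolding a periodic system over one period is a standard technique in that field, and we use it too.

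We extend the main theorem of [1] to general networks and to all rational split ratios.

- Theorem 2 gives the exact headway for any flow-conserving periodic orders.
- Theorem 3 describes the capacity of a two-branch junction in balanced order. It shows that the junction can run at capacity while staying within five mean headways of an even timetable, however long the period of the order is.
- Theorem 4, the main result, identifies the traffic phases with the cycles of the network and the junction capacity. It is a two-sided bound, with absolute constants when the junctions are balanced or serve their branches in turn.
- Theorem 5 solves the symmetric line of [1] exactly. The formula of [1] needs parity corrections and different terms for unbalanced branches.

Sections II and III give the background and the model. Section IV reduces the dynamics to the junctions, and Section V derives the phases.

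## II. Review on Max-plus algebra systems and balanced words

Write $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$. A system $X(k)=\bigoplus_l A_l\otimes X(k-l)$ is described by the polynomial matrix $A(\gamma)=\bigoplus_l\gamma^lA_l$. Its graph has an arc of weight $(A_l)_{ij}$ and duration $l$ for each finite entry of $A_l$. The weight $W(C)$ and the duration $D(C)$ of a cycle are the sums over its arcs.

**Theorem 1** ([10, Theorem 3.28], [11, Theorem 1]). *If the graph is strongly connected and has no cycle of duration zero, then every component of $X(k)/k$ tends to $\max_C W(C)/D(C)$, where $C$ runs over the elementary cycles.*

We also use the *cycle criterion*: a finite system of inequalities $\pi_j\ge\pi_i+w_{ij}$ has a real solution if and only if its graph has no cycle of positive weight.

A periodic word on $\{1,2\}$ is *balanced of ratio $p:q$* if the number of letters 1 in positions $1,\dots,k$ is $\lfloor (kp+a)/(p+q)\rfloor$, for a fixed integer $0\le a<p+q$; see [12]. The letters 2 are counted by a formula of the same kind, and the ratio determines the word up to a shift.

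The $i$-th letter 1 has position $i+\lceil(iq-a)/p\rceil$, and similarly for the letter 2. For $p\ge q$ this gives two classical facts.

- **(B1)** If $q\ge1$, the letters 2 are isolated, and the runs of letters 1 have length $\lfloor p/q\rfloor$ or $\lceil p/q\rceil$.
- **(B2)** For each gap between successive letters 1, write 2 if it contains a letter 2, and write 1 otherwise. The resulting word is balanced of ratio $(p-q):q$.

## III. Train dynamics in a metro network with junctions

The network is a finite connected directed multigraph. Its arcs are *tracks* and its vertices are *junctions*. Track $e$ has segments $1,\dots,n_e$ and nodes $0,\dots,n_e$. The notation follows [1], without the underlines.

| Symbol | Meaning |
|---|---|
| $t_{(e,j)},\ s_{(e,j)}>0$ | minimum travel and separation times of segment $j$ |
| $b_{(e,j)}\in\{0,1\}$ | initial number of trains on the segment, with $\bar b=1-b$ |
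| $d^k_{(e,j)}$ | $k$-th departure time from node $j$ |
| $m_e,\ \bar m_e$ | $\sum_j b_{(e,j)}$ and $n_e-m_e$ |
| $m,\ \bar m$ | $\sum_e m_e$ and $\sum_e\bar m_e$ |
| $T_e,\ S_e$ | $\sum_j t_{(e,j)}$ and $\sum_j s_{(e,j)}$ |
| $c_{(e,j)},\ c_e$ | $t_{(e,j)}+s_{(e,j)}$ and $\max_j c_{(e,j)}$ |

### A. Train dynamics out of the junctions

Each segment imposes the travel and separation constraints of [1], [2]:

$$d^k_{(e,j)}\ge d^{k-b_{(e,j)}}_{(e,j-1)}+t_{(e,j)},\qquad d^k_{(e,j-1)}\ge d^{k-\bar b_{(e,j)}}_{(e,j)}+s_{(e,j)}.\tag{1}$$

### B. Train dynamics on the divergences and merges

Each junction is a divergence, with one incoming track, or a merge, with one outgoing track. The end of this track at the junction is the *trunk*, and the other track ends are the *branches*. Every passage uses the trunk and one branch. The branch of passage $k\in\mathbb Z$ is prescribed by a periodic word.

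We assume that the words conserve the flow. This means that they have periods $P_v$, not necessarily minimal, in which the two ends of each track $e$ are used the same number $p_e\ge1$ of times. Fix a reference track, used $P$ times, and put

$$\alpha_e=p_e/P,\qquad \alpha_v=P_v/P.$$

Let $x_v^k$ be the time of passage $k$ at junction $v$. If this passage is the $i$-th entry into track $e$, then $d^i_{(e,0)}=x_v^k$. If it is the $i$-th exit from $e$, then $d^i_{(e,n_e)}=x_v^k$. Entries and exits are counted from passage 1.

Every departure is now subject to two constraints (1), and takes place at the earliest time they allow. Departures of index at most zero are arbitrary finite initial data.

The *two-branch line* has a central track 0 from a merge to a divergence, and tracks 1 and 2 back to the merge. Track 0 is its reference track. The model of [1] is the case where both words are $1212\cdots$. Some index shifts differ by a factor 2 between the two presentations of that model in [1]. Ours are those of its equations (17), (31), (33), (38) and (40), which follow the individual trains.

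## IV. Max-plus algebra modeling

### A. Train dynamics in Max-plus algebra

Group the events into rounds, with $P_v$ passages at junction $v$ and $p_e$ departures at each inner node of $e$. The dynamics become

$$X(k)=A_0\otimes X(k)\oplus A_1\otimes X(k-1).$$

The constraints of a segment link its two nodes in both directions, and together they link each departure to the next one at the same node. The graph is therefore strongly connected.

A cycle of duration zero is a circular wait, and in that case we put $h=\infty$. Otherwise Theorem 1 gives an asymptotic duration of a round, which we write $Ph$. Then $h$ is the asymptotic average headway on the reference track, and $f=1/h$ is its frequency. The frequency on track $e$ is $\alpha_ef$.

A *timetable of headway $h'$* is a real solution of all the inequalities (1), for $k\in\mathbb Z$, which increases by $Ph'$ in each round. The cycle criterion, applied to the weights $W-Ph'D$, gives

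$$\text{a timetable of headway }h'\text{ exists}\iff h'\ge h.\tag{2}$$

### B. Elimination of the inner nodes

Let $u$ be an end of a track. Write $c_u^1,c_u^2,\dots$ for the values $c_{(e,j)}$ read from that end. A *mode* of $u$ is a pair $\mu=(u,j)$ such that $c_u^j\ge c_u^i$ for all $i<j$. Put

$$c_\mu=c_u^j,\qquad K_\mu=\sum_{i<j}(c_u^j-c_u^i)\ge0,\qquad G_u(r)=\max_{\mu}\,(rc_\mu-K_\mu),$$

where the maximum is over the modes of $u$. In particular $G_u(0)=0$ and $G_u(1)=c_u^1$.

**Lemma 1.** *Let $y^i$ and $z^i$ be entry and exit times of track $e$, both increasing by $Ph'$ when $i$ increases by $p_e$. They extend to a solution of (1) on $e$ with the same periodicity if and only if, for all $i$ and all $r\ge0$,*

$$y^{i+r}\ge y^i+G_{\rm entry}(r),\qquad z^{i+r}\ge z^i+G_{\rm exit}(r),\tag{3}$$

$$z^{i+m_e+r}\ge y^i+T_e+rc_e,\qquad y^{i+\bar m_e+r}\ge z^i+S_e+rc_e.\tag{4}$$

*Proof.* Give the label $(i,j)$ to the departure of index $i+b_{(e,1)}+\dots+b_{(e,j)}$ from node $j$. The constraints (1) become arcs $(i,j-1)\to(i,j)$ of weight $t_{(e,j)}$, and arcs $(i,j)\to(i+1,j-1)$ of weight $s_{(e,j)}$. We compute the heaviest paths between end nodes.

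A path from $(i,0)$ to $(i+r,n_e)$ crosses segment $j$ backward $r_j$ times and forward $r_j+1$ times, where $\sum_j r_j=r$. Its weight is $T_e+\sum_j r_jc_{(e,j)}$. The maximum is $T_e+rc_e$. In the same way, the maximum from $(i,n_e)$ to $(i+n_e+r,0)$ is $S_e+rc_e$.

Consider a path from an end $u$ to itself with $r\ge1$ backward arcs. It crosses each segment equally often in both directions. A visited segment with the largest value $c_u^j$ defines a mode $\mu$. All earlier segments are visited, so the weight is at most $rc_\mu-K_\mu$.

Conversely, for any mode $\mu=(u,j)$ this value is attained if $r\ge j$. If $r<j$, it is at most $c_u^1+\dots+c_u^r$, which is attained. The maximum is thus $G_u(r)$.

So (3) and (4) say exactly that all paths between end nodes are respected, which is necessary. If they hold, assign to each label the supremum of "starting time plus weight" over the paths that reach it from an end node. This is finite, because each such path extends to the exit. It equals the given time at the end nodes, is periodic, and satisfies (1). ∎

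### C. The junction matrix

Let $B(\gamma)$ have one node for each passage of a round. Its arcs are the inequalities (3) with $1\le r<p_e$ and (4) with $0\le r<p_e$, for all tracks $e$ and $1\le i\le p_e$. The duration of an arc is the difference between the rounds of its two passages. The matrix has size $\sum_vP_v$.

**Theorem 2.** *Put $h_{\min}=\max_e\alpha_ec_e$. Then*

$$h=\max\Big\{h_{\min},\ \max_C\frac{W(C)}{P\,D(C)}\Big\},$$

*where $C$ runs over the elementary cycles of the graph of $B(\gamma)$, and a zero denominator gives $+\infty$.*

*Proof.* Letting $r\to\infty$ in (4) shows that a timetable needs $h'\ge h_{\min}$, that is, $Ph'\ge p_ec_e$ for every $e$. Under this condition, each inequality (3) or (4) for $r+p_e$ follows from the one for $r$, because $G_u(r+p_e)\le G_u(r)+p_ec_e$. Only the arcs of $B(\gamma)$ remain. Lemma 1, the cycle criterion and (2) give the result. ∎

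## V. Analytical derivation of traffic phases

The cycles in Theorem 2 depend on the arithmetic of the words and of the numbers $m_e$. We now separate what happens at one junction from what happens around the network.

### A. The capacity of a junction

Fix a junction $v$. A *link* joins the $i$-th and $(i+r)$-th uses of one track end $u$ at $v$, with $r\ge1$, and has weight $G_u(r)$. Let $F_v(k,l)$ be the largest weight of a chain of links from passage $k$ to passage $l$, with $F_v(k,k)=0$. The trunk ensures that a chain exists.

The function $F_v$ is nonnegative and periodic, and it satisfies $F_v(k,l)\ge F_v(k,j)+F_v(j,l)$ for $k\le j\le l$. By Fekete's lemma we can define

$$\eta_v=\lim_{l\to\infty}\frac{F_v(0,l)}{l},\qquad h_{\rm jct}=\max_v\alpha_v\eta_v.$$

Superadditivity also gives $F_v(k,k+nP_v)\le nP_v\eta_v$, and hence

$$F_v(k,l)\le\eta_v\,(l-k+P_v).\tag{5}$$

The number $h_{\rm jct}$ does not depend on the fleet. A single long link gives $\alpha_v\eta_v\ge\alpha_ec_e$ for each track at $v$, and every timetable respects the links. Therefore

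$$h\ge h_{\rm jct}\ge h_{\min}.\tag{6}$$

The key point of the next theorem is that $P_v$ in (5) can be replaced by a constant.

**Theorem 3.** *Consider a junction with trunk 0 and branches 1 and 2, whose word is balanced with positive rational shares $\beta_1+\beta_2=1$. Put $\eta_{\min}=\max\{c_0,\beta_1c_1,\beta_2c_2\}$.*

1. *$\eta$ is a convex function of $\beta_1$.*
2. *$F(k,l)\le\eta\,(l-k+5)$ for all $k\le l$.*
3. *$\eta_{\min}\le\eta\le(1+\beta_1\beta_2)\,\eta_{\min}\le\frac54\eta_{\min}$.*
4. *For the ratio $p:1$,*
$$\eta=\max\Big\{\eta_{\min},\ \frac{G_0(2)+G_1(p-1)}{p+1}\Big\},$$
*and no periodic word with the same shares gives a smaller value.*

*Proof.* We combine the classical decomposition of balanced words into palindromes [12] with a Max-plus analogue of the identity $\|AA^{T}\|=\|A\|^2$.

*Step 1: reflection.* Place passage $k$ at the point $k$ of the real line. A *piece* is a closed interval with ends in $\frac12\mathbb Z$, carrying the letters at its integer points, and considered up to translation. Write $X^R$ for the mirror image of $X$. Write $XY$ for the piece obtained by gluing $X$ and $Y$ along matching ends.

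For $u=1,2$, let $|X|_u$ count the letters $u$, where a letter at an end counts $\frac12$. The length of $X$ is $|X|_0=|X|_1+|X|_2$.

A *covering* cuts $X$ at some interior integer points and gives each part a mode. If a part has a mode of branch $u$, then each cut bounding it must carry the letter $u$. A part $I$ with mode $\mu=(u,j)$ earns $c_\mu|I|_u$, and pays $K_\mu/2$ at each cut bounding it. Nothing is paid at the ends of $X$. Let $N(X)$ be the largest net value of a covering. Then

$$N(XY)\le N(X)+N(Y),\qquad N(X^R)=N(X),\qquad N(XX^R)=2N(X).\tag{7}$$

The first relation follows by restricting a covering, and the second by symmetry. For the third, reflect an optimal covering of $X$ and merge the two middle parts.

There is also a constant $\kappa$, depending only on the modes, such that

$$F(k,l)\le N([k,l])\le F(k,l)+\kappa.\tag{8}$$

Indeed, a chain defines a covering of at least the same value. Conversely, trim the first and last parts of a covering to passages that use their track ends, and make the two missing payments. This costs a bounded amount, and each remaining part is worth at most the corresponding link.

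The piece $XX^R$ is its own mirror image, so (7) gives $N((XX^R)^{2^n})=2^{n+1}N(X)$. By (8), on the periodic word $(XX^R)^\infty$ the function $F$ grows asymptotically by $2N(X)$ per period.

*Step 2: decomposition of balanced words.* Let $H(a,b)$ be $a+b$ times the value of $\eta$ for the balanced word of ratio $a:b$. We allow $a=0$ or $b=0$. The function $H$ is positively homogeneous.

Start with the pair $(X,Y)$ of pieces of length $\frac12$ that lead from a half-integer point to a letter 1 and to a letter 2. Give each pair $(X,Y)$ the two children

$$(X^R,\ X^RY)\qquad\text{and}\qquad(Y^RX,\ Y^R).$$

Put $U=2(|X|_1,|X|_2)$ and $V=2(|Y|_1,|Y|_2)$. The children have vectors $(U,U+V)$ and $(U+V,V)$. This is the Stern–Brocot construction. Thus $\det(U,V)=1$, and every primitive vector with positive entries occurs as some $U+V$.

Substitute $XX^R$ for 1 and $YY^R$ for 2 in the balanced word of ratio $a:b$. We claim that the result is the balanced word of direction $aU+bV$. This is clear for the initial pair. If $a\ge b$, cut the result at the centers of the blocks $XX^R$. The new blocks are $X^RX$ and $X^RYY^RX$. By (B2), they follow the balanced word of ratio $(a-b):b$. This proves the claim for the first child, and the second is symmetric.

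By Step 1, every pair therefore satisfies

$$H(U)=2N(X),\qquad H(V)=2N(Y),\qquad H(U+V)=2N(X^RY).\tag{9}$$

*Step 3: convexity.* Take an optimal covering of $X^RY$. Let $x$ and $y$ be its net values on $X^R$ and on $Y$. If the joint is a cut, each side makes its own payment there.

Copy and reflect these two restrictions along any word in the blocks $XX^R$ and $YY^R$. At each joint, either two mirror parts can be merged, which does not lower the value, or the joint is the original one or its mirror image. Hence

$$H(aU+bV)\ge2ax+2by,\qquad\text{with equality for }a=b=1.\tag{10}$$

Interpolate $H$ linearly between the vectors constructed up to a given depth. The two neighbors of a vector $U+V$ lie in the cone spanned by $U$ and $V$. By (10), the interpolant is convex across each such vector, so it is convex. Any three rational directions appear at a finite depth. This proves statement 1.

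Moreover $H(a,b)\ge a\max\{c_0,c_1\}=H(a,0)$. By convexity, $H$ is nondecreasing in $b$. It is nondecreasing in $a$ for the same reason.

*Step 4: intervals between two letters 2.* Let the ratio be $p:q$ in lowest terms, and assume by symmetry that $p\ge q$. Call $N(X)/\eta-|X|_0$ the *excess* of a piece $X$. By (7), it is subadditive.

Suppose that $(p,q)=aU+bV$ with $a,b\ge0$. Since $H$ is monotone and homogeneous, and $qU_1-pU_2=b$, we have

$$H(U)\le\eta\max\{U_1/\beta_1,\ U_2/\beta_2\}\le\eta\,(U_1+U_2+b/q).$$

The same bound holds for $V$ with $a$ in place of $b$. By (9),

$$\text{excess}(X)\le\frac b{2q},\qquad\text{excess}(Y)\le\frac a{2q}.\tag{11}$$

Run Euclid's algorithm, with remainders $r_0=p,\ r_1=q,\ r_2,\dots,r_{n+1}=0$. Before stage $i$, the word is divided into copies and mirror images of two pieces $A$ and $B$, whose coefficients are $r_{i-1}$ and $r_i$.

Stage $i$ passes to a child $\tau=\lfloor r_{i-1}/r_i\rfloor$ times. After $j$ of these steps, $B$ has become a piece $B_j$ consisting of $j$ copies of $A$ or $A^R$, followed by $B$. A union of consecutive old pieces inside $B_\tau$ is either some $B_j$ or at most $\tau$ copies of $A$ or $A^R$. In both cases (11) bounds its excess by $r_{i-1}/(2q)$.

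Let $E_i$ be the least nonnegative bound on the excess of all unions of consecutive pieces before stage $i$. Such a union consists of whole new pieces and at most two remainders of the kind just described. Hence

$$E_i\le E_{i+1}+r_{i-1}/q.$$

After the last stage only one piece occurs, and its excess is at most zero by (11). So $E_{n+1}=0$. Since $r_i\le r_{i-1}-r_{i+1}$, we have $\sum_{i\ge2}r_i\le r_1+r_2\le2q$. It follows that $E_2\le3$.

After stage 1, every letter 2 is a division point. Every interval between two letters 2 therefore has excess at most 3.

*Step 5: arbitrary intervals.* View a chain from $k$ to $l$ as a covering. No link uses branch 2 before the first letter 2 of $[k,l]$ or after the last one. If there is no letter 2, this holds on the whole interval.

On each of these outer intervals, (B1) allows fewer than $p/q$ unit steps between two letters 1. Each earns at most
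$$\max\{c_0,c_1\}\le\eta/\beta_1=\eta\,(1+q/p).$$
A step between different letters earns at most $\max\{c_0,c_1/2\}\le\eta$. So an outer interval of length $L$ earns at most $\eta(L+1)$. Together with Step 4, this proves statement 2.

*Step 6: the bounds on $\eta$.* The lower bound follows from single long links, as in (6). For the upper bound, scale time so that $\eta_{\min}=1$, and keep $p\ge q$.

Separate adjacent passages by 1 if their letters differ, and by $1/\beta_1\le2$ if both letters are 1. Add waiting time where needed so that successive letters 2 are at least $1/\beta_2$ apart. These times respect all links, because $G_u(r)\le rc_u$.

Let $\omega$ be the fractional part of $p/q$. By (B1), the time between successive letters 2 exceeds $1/\beta_2$ by $2-\omega/\beta_1$ in a fraction $\omega$ of the cases. In the other cases it exceeds $1/\beta_2$ by $\max\{0,\,2-(1+\omega)/\beta_1\}$. The mean of these amounts is

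$$\max\{\omega(2-\omega/\beta_1),\ 2-1/\beta_1\}\le\beta_1.$$

Thus $\eta\le\beta_2(1/\beta_2+\beta_1)$, which proves statement 3.

*Step 7: the ratio $p:1$.* The word is $(XX^R)^\infty$, where $X=[0,(p+1)/2]$ has its only letter 2 at 0. So $(p+1)\eta=2N(X)$. A covering with one part is worth at most $(p+1)\eta_{\min}/2$.

A covering with cuts has no mode of branch 2. Let $\nu$ be its first mode, and let $\mu$ be one of its modes with the largest $c_\mu$. If $\mu$ belongs to the trunk, the value is at most $(p+1)c_0/2$. If both modes belong to branch 1, it is at most $pc_1/2$. Otherwise $\nu$ belongs to the trunk and $\mu$ to branch 1, and twice the value is at most

$$2c_\nu-K_\nu+(p-1)c_\mu-K_\mu\le G_0(2)+G_1(p-1).$$

For the converse, choose modes $\nu$ and $\mu$ attaining $G_0(2)$ and $G_1(p-1)$. If $c_\mu<c_\nu$, the sum of these two terms is at most $(p+1)c_0$, and the bound $\eta\ge\eta_{\min}$ suffices.

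Otherwise take any periodic word with $np$ letters 1 and $n$ letters 2 per period. Its letters 1 form $\rho\le n$ runs per period. Cross each run on branch 1, and go from one run to the next on the trunk. The weight per period is at least

$$(np-\rho)c_\mu+(n+\rho)c_\nu-\rho(K_\mu+K_\nu).$$

This is nonincreasing in $\rho$, and equals $n\,(G_0(2)+G_1(p-1))$ at $\rho=n$. Statement 4 follows. ∎

For example, let all segments of tracks 0, 1 and 2 have $t+s$ equal to 90, 135 and 270 seconds respectively. With the ratio $2:1$, every segment allows a trunk headway of 90 seconds. The junction needs $(180+135)/3=105$ seconds, and no other periodic order with these shares does better.

### B. The traffic phases of the network

Call a junction *regular* if it has two branches and a balanced word, or if it serves any number of branches in turn, one train each.

Let $\Gamma$ be the directed graph on the junctions with one forward arc and one backward arc for each track. For an elementary cycle $C$ of $\Gamma$, let $C^+$ and $C^-$ be the tracks that it follows forward and backward. For real $\theta$, put

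$$f_C(\theta)=\frac{\displaystyle\sum_{e\in C^+}\frac{m_e+\theta}{\alpha_e}+\sum_{e\in C^-}\frac{\bar m_e+\theta}{\alpha_e}}{\displaystyle\sum_{e\in C^+}T_e+\sum_{e\in C^-}S_e},$$

$$\Phi(\theta)=\max\Big\{0,\ \min\Big\{\frac1{h_{\rm jct}},\ \min_Cf_C(\theta)\Big\}\Big\}.$$

**Theorem 4.** *If all junctions are regular, then*

$$\Phi(-7)\le f\le\Phi(3).$$

*For arbitrary flow-conserving periodic words, $\Phi(-3p^*)\le f\le\Phi(3p^*)$, where $p^*=\max_ep_e$.*

*Proof.* Call $k/\alpha_v$ the *rank* of passage $k$ at $v$. For an end of track $e$ at $v$, let $i(k)$ be the index of its last use at or before passage $k$. Then

$$|\,i(k)-\alpha_ek/\alpha_v\,|\le\sigma,\tag{12}$$

with $\sigma=1$ in the regular case and $\sigma=p^*$ in general.

We also have $F_v(k,l)\le\eta_v(l-k+J_v)$ for the following constants.

- For a balanced word, $J_v=5$ by Theorem 3.
- For branches served in turn, $J_v=0$, since each link weighs at most $\eta_v$ times its length.
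- In general, $J_v=P_v$ by (5).

*Upper bound on $f$.* We may assume that $h$ is finite. Take a timetable of headway $h$, and follow a cycle $C$ repeatedly.

Suppose that we are at a passage of rank $\rho$, and that the next arc follows track $e$ forward. Move to the first entry into $e$ at or after this passage. By (12), its index $i$ is at most $\alpha_e\rho+\sigma+1$. Then move to exit $i+m_e$. By (4), the time has increased by at least $T_e$. By (12), the rank has increased by at most $(m_e+2\sigma+1)/\alpha_e$. A backward arc gives the same bounds with $S_e$ and $\bar m_e$.

In a timetable, time minus $h$ times rank is periodic, hence bounded. Letting the number of turns around $C$ tend to infinity gives $f\le f_C(2\sigma+1)$. With (6), this proves both upper bounds.

*Lower bound on $f$.* Put $\theta=7$ in the regular case and $\theta=3p^*$ in general. In both cases $\theta\ge2\sigma+J_v\alpha_e/\alpha_v$ for every track $e$ at $v$. Suppose that $\Phi(-\theta)>0$, and put $h'=1/\Phi(-\theta)$. Then $h'\ge h_{\rm jct}$. We construct a timetable of headway $h'$.

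At each junction define

$$\hat x_v^l=\sup_{k\le l}\ \{kh'/\alpha_v+F_v(k,l)\}.$$

Since $\eta_v\le h'/\alpha_v$, we have

$$0\le\hat x_v^l-lh'/\alpha_v\le J_vh'/\alpha_v.$$

These times increase by $Ph'$ per round, and they satisfy (3) because a chain can be extended by any link. By (12), the $i$-th use of either end of $e$ has a time in the interval

$$\big[(i-\sigma)h'/\alpha_e,\ (i+\theta-\sigma)h'/\alpha_e\big].\tag{13}$$

Next choose offsets $\pi_v$ such that, for each track $e$ from $v$ to $w$,

$$\pi_w-\pi_v\ge T_e-\frac{h'(m_e-\theta)}{\alpha_e},\qquad \pi_v-\pi_w\ge S_e-\frac{h'(\bar m_e-\theta)}{\alpha_e}.$$

They exist by the cycle criterion, since $h'f_C(-\theta)\ge1$ for all $C$. Set $x_v^k=\hat x_v^k+\pi_v$. By (13), the entry and exit times of $e$ satisfy

$$z^{i+m_e+r}-y^i\ge\pi_w-\pi_v+\frac{(m_e+r-\theta)h'}{\alpha_e}\ge T_e+\frac{rh'}{\alpha_e}\ge T_e+rc_e.$$

The second inequality of (4) follows in the same way. Lemma 1 gives a timetable, and (2) gives $h\le h'$. ∎

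In the regular case, the two bounds differ by at most $10/\min_e(\alpha_e\min\{T_e,S_e\})$. So $f-\Phi(0)$ tends to zero when all $T_e$ and $S_e$ grow with the shares fixed.

A forward cycle describes free flow, where trains are lacking. A backward cycle describes congestion, where free segments are lacking. A cycle that follows some tracks forward and others backward describes an imbalance between them.

**Corollary 1.** *Consider the two-branch line, with balanced words of positive rational shares $\alpha_1+\alpha_2=1$ at the merge and the divergence, and any relative shift between them. There is $\theta\in[-7,3]$ such that, with $M_u=(m_u+\theta)/\alpha_u$ and $\bar M_u=(\bar m_u+\theta)/\alpha_u$,*

$$f=\max\{0,\ \min\{f_{fw},f_{bw},f_{br},f_{cap}\}\},$$

*where*

$$f_{fw}=\min_{u=1,2}\frac{M_0+M_u}{T_0+T_u},\qquad f_{bw}=\min_{u=1,2}\frac{\bar M_0+\bar M_u}{S_0+S_u},$$

$$f_{br}=\min\Big\{\frac{M_1+\bar M_2}{T_1+S_2},\ \frac{\bar M_1+M_2}{S_1+T_2}\Big\},\qquad f_{cap}=\min\Big\{\frac1{h_{\rm jct}},\ \min_{u=0,1,2}\frac{M_u+\bar M_u}{T_u+S_u}\Big\}.$$

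*Proof.* The fractions correspond to the nine elementary cycles of $\Gamma$, and $\Phi$ is continuous. ∎

For equal shares, $h_{\rm jct}=h_{\min}$ by Theorem 3. The expression at $\theta=0$ is then the formula of [1].

The next consequence sizes the fleet for a target headway.

**Corollary 2.** *Every network of Section III satisfies*

$$f\le\min\Big\{\frac m{\sum_e\alpha_eT_e},\ \frac1{h_{\rm jct}},\ \frac{\bar m}{\sum_e\alpha_eS_e}\Big\}.$$

*Conversely, suppose that all junctions are regular, that $h'\ge h_{\rm jct}$, and that every track satisfies*

$$m_e\ge\alpha_eT_e/h'+7,\qquad\bar m_e\ge\alpha_eS_e/h'+7.$$

*Then $h\le h'$. If these conditions hold for $h'=h_{\rm jct}$, then $h=h_{\rm jct}$ exactly.*

*Proof.* If $h$ is finite, take a timetable of headway $h$. Sum the first inequality of (4), with $r=0$, over all $e$ and $1\le i\le p_e$. Each passage is one entry and one exit, so the times cancel and leave $mPh\ge\sum_ep_eT_e$. Free segments are treated in the same way, and (6) gives the middle term. For the converse, the hypotheses give $f_C(-7)\ge1/h'$ for every $C$. ∎

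### C. The symmetrically operated line

We return to the line of [1]. At both junctions, odd passages use branch 1 and even passages use branch 2. We need the following notation.

| Symbol | Meaning |
|---|---|
| $\Delta m,\ \Delta\bar m$ | $m_2-m_1$ and $\bar m_2-\bar m_1$ |
| $\epsilon,\ \bar\epsilon\in\{0,1\}$ | remainders of $m_0$ and $\bar m_0$ modulo 2 |
| $c',\ c''$ | $c_{(0,1)}$ and $c_{(0,n_0)}$ |

**Theorem 5.** *On the symmetric two-branch line, $h=\max\{h_{fw},h_{\min},h_{bw},h_{br}\}$, where*

$$h_{fw}=\max\Big\{\frac{T_0+T_1+\epsilon c_0}{m-\Delta m+\epsilon},\ \frac{T_0+T_2+\epsilon c_0}{m+\Delta m+\epsilon},\ \frac{2T_0+T_1+T_2}{2m}\Big\},$$

$$h_{\min}=\max\{c_0,\ c_1/2,\ c_2/2\},$$

$$h_{bw}=\max\Big\{\frac{S_0+S_1+\bar\epsilon c_0}{\bar m-\Delta\bar m+\bar\epsilon},\ \frac{S_0+S_2+\bar\epsilon c_0}{\bar m+\Delta\bar m+\bar\epsilon},\ \frac{2S_0+S_1+S_2}{2\bar m}\Big\},$$

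$$h_{br}=\max\Big\{\frac{T_1+S_2+c'+c''}{2(n_2-\Delta m+1)},\ \frac{S_1+T_2+c'+c''}{2(n_1+\Delta m+1)}\Big\}.$$

*A zero denominator gives $+\infty$.*

*Proof.* Fix $h'\ge h_{\min}$. For $k\equiv u$ modulo 2, write the merge times as $kh'+\xi_u$ and the divergence times as $kh'+\zeta_u$. Put $g=h'-c_0\ge0$ and

$$A=T_0-m_0h',\qquad\bar A=S_0-\bar m_0h',$$

$$B_u=T_u-2m_uh',\qquad\bar B_u=S_u-2\bar m_uh'.$$

The arcs of Theorem 2 give the following inequalities between the four unknowns, with indices modulo 2.

| Arcs | Weights |
|---|---|
| $\xi_u\to\xi_{u+1}$ and $\zeta_u\to\zeta_{u+1}$ | $c'-h'$ and $c''-h'$, both at most $-g$ |
| $\xi_u\to\zeta_{u+m_0+r}$, for $r=0,1$ | $A-rg$ |
| $\zeta_u\to\xi_{u+\bar m_0+r}$, for $r=0,1$ | $\bar A-rg$ |
| $\zeta_u\to\xi_u$ and $\xi_u\to\zeta_u$ | $B_u$ and $\bar B_u$ |

The condition $h'\ge\max\{h_{fw},h_{bw},h_{br}\}$ is equivalent to the following inequalities, for $u=1,2$:

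$$A+B_u\le\epsilon g,\qquad\bar A+\bar B_u\le\bar\epsilon g,\tag{14}$$

$$2A+B_1+B_2\le0,\qquad2\bar A+\bar B_1+\bar B_2\le0,\tag{15}$$

$$B_u+\bar B_{u+1}+c'+c''-2h'\le0.\tag{16}$$

Each says that some cycle has nonpositive weight. The only exception is (15) for an even parity, which follows from (14). So all three conditions are necessary.

For sufficiency, note that $A+\bar A\le-n_0g\le-g$ and $B_u+\bar B_u\le0$. An elementary cycle crosses between the two junctions zero, two or four times.

- **No crossing.** All its arcs have nonpositive weight.
- **Two crossings on the same track.** The two bounds just noted apply.
- **Two crossings on different branches.** The cycle must change index at both junctions, so (16) applies.
- **One central crossing and one branch crossing.** Suppose that they are forward. The weight is at most $A+B_u$. If $m_0$ is odd, closing the cycle requires $r=1$ or a change of index at a junction, which costs at least $g$. So (14) applies. The backward case is symmetric.
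- **Four crossings.** In one of the two directions both arcs change the index, so both are central. By symmetry, suppose that they go from $\xi$ to $\zeta$. Each weighs at most $A$. If the other two arcs are branch arcs, (15) applies. Otherwise two opposite central arcs together weigh at most $-g$. The remaining two weigh at most $g$, by (14) or by $A+\bar A\le0$.

No cycle has positive weight. The cycle criterion and (2) complete the proof. ∎

Theorem 5 agrees with [1, Theorem 2] when $m_0$ and $\bar m_0$ are even and the branch terms of [1] do not exceed the maximum of its other terms. Two examples show that the corrections are needed otherwise.

First, take a single train, starting on the central part, with small separation times. It serves the two branches alternately, so $h=T_0+(T_1+T_2)/2$. The formula of [1] gives $T_0+\max\{T_1,T_2\}$.

Second, take $m_0=\bar m_0=2$, with branch 1 empty and branch 2 full. The formula of [1] gives zero frequency, because $n_2-\Delta m=0$. All denominators in Theorem 5 are positive, so the trains keep moving.

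## VI. Conclusion and future work

The phase description of [1] extends to networks with several junctions and unequal shares, once the capacity of the junctions is included. With regular junctions, its error is a bounded number of trains per track, uniformly in the rational split ratios. The exact headway is given by Theorem 2 in general, and in closed form for the symmetric line.

We have not optimized the constants in Theorem 4. We have shown that the balanced order maximizes the junction capacity for the ratios $p:1$. For other ratios and arbitrary segment times, Theorem 3 places it only within a factor $5/4$ of the optimum. Passing orders that react to the traffic, and random dwell times, are not covered and remain to be studied.

## References

[1] F. Schanzenbächer, N. Farhi, Z. Christoforou, F. Leurent, G. Gabriel, *A discrete event traffic model explaining the traffic phases of the train dynamics in a metro line system with a junction.* IEEE Conference on Decision and Control, pp. 6283–6288, 2017. arXiv:1801.00931.

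[2] N. Farhi, C. Nguyen Van Phu, H. Haj-Salem, J.-P. Lebacque, *Traffic modeling and real-time control for metro lines.* arXiv:1604.04593, 2016.

[3] F. Schanzenbächer, N. Farhi, F. Leurent, G. Gabriel, *Comprehensive passenger demand-dependent traffic control on a metro line with a junction and a derivation of the traffic phases.* arXiv:1811.08347, 2018.

[4] N. Farhi, *Dynamic programming systems for modeling and control of the traffic in transportation networks.* arXiv:1911.01306, 2019.

[5] F. Schanzenbächer, *Max-plus modeling of traffic on passenger railway lines with a junction: fundamental diagram and dynamic control.* PhD thesis, Université Paris-Est, 2020. arXiv:2010.12992.

[6] B. Gaujal, M. Jafari, M. Baykal-Gürsoy, G. Alpan, *Allocation sequences of two processes sharing a resource.* IEEE Transactions on Robotics and Automation 11(5), pp. 748–753, 1995.

[7] J. Mairesse, L. Vuillon, *Asymptotic behavior in a heap model with two pieces.* Theoretical Computer Science 270, 2002.

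[8] A. Benabid-Najjar, C. Hanen, O. Marchetti, A. Munier-Kordon, *Periodic schedules for bounded timed weighted event graphs.* IEEE Transactions on Automatic Control 57, 2012.

[9] B. Bodin, A. Munier-Kordon, B. Dupont de Dinechin, *Periodic schedules for cyclo-static dataflow.* ESTIMedia, 2013.

[10] F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat, *Synchronization and Linearity.* Wiley, 1992.

[11] R. M. P. Goverde, *Railway timetable stability analysis using max-plus system theory.* Transportation Research Part B 41(2), pp. 179–201, 2007.

[12] J. Berstel, A. Lauve, C. Reutenauer, F. Saliola, *Combinatorics on Words: Christoffel Words and Repetitions in Words.* American Mathematical Society, 2009.
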